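# Nonconvex Pairwise Fusion Recovers Clusters from a Dimension-Free Number of Samples per Device

Claude

*Autonomous unpublished manuscript*

## Abstract

We study clustered federated regression with a nonconvex penalty on pairwise differences of device models. Existing theory shows that one local minimizer of this objective is accurate, but not that an algorithm finds it. We prove that local optimization recovers all cluster models from an arbitrary start, without knowing their number, even when each device has far fewer samples than the dimension $d$. For the smoothed SCAD penalty, descent along a decreasing regularization path succeeds in polynomial time. It needs a number of samples per device that is independent of $d$ and a number of devices that is linear in $d$. One relabeling step then yields the oracle estimator at the sharp information-theoretic threshold. For a penalty with a logarithmic tail no path is needed: at every local minimizer, the largest fused group lies near a true model. This result is deterministic and allows each device its own covariate distribution. Finally, we show that every convex increasing penalty fails in this regime, already for two noiseless clusters.

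## 1 Introduction

Federated learning (FL) is most useful when no device has enough data to train a model alone. In clustered FL, the devices form hidden groups that share a model. Scarce data then create a circular problem: a device needs its group to estimate its model, and it needs a model to identify its group.

Yu, Liu, Wang and Sun [22] proposed to solve both problems through one objective. Their method, FPFC, gives each device its own parameter and applies the SCAD penalty [6] to all pairwise distances, following the concave fusion approach of Ma and Huang [15]. In their experiments it finds the clusters without knowing their number, is insensitive to initialization, and improves on convex penalties.

Their theory does not explain these findings. It shows that FPFC approaches *some* stationary point, and that *some* local minimizer equals the oracle estimator, which knows the clusters. Nothing connects the two points. The statistical result also assumes that every local design has full column rank, so that each device could estimate its model alone.

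We ask whether local optimization of a fusion objective finds the clusters when each device has $n\ll d$ samples. A device then knows only that its model is near an affine subspace of codimension $n$. Any $\lfloor d/n\rfloor$ generic devices can be fused with zero loss, whatever their clusters. Our contributions are as follows.

- **Global recovery with SCAD (Theorem 1).** We decrease $\lambda$ geometrically and restart each stage from a common model. Any solver that descends to an approximately second-order stationary point then finds a true model, and repetition finds all of them. The required $n$ does not depend on $d$ or on the number of devices. All costs are polynomial.

- **A guarantee for every local minimizer (Theorem 2).** For an explicit penalty with a logarithmic tail, every second-order stationary point contains a fused group of a constant fraction of the devices, located near a true model. The designs may be fixed and may differ across devices.

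- **The oracle estimator at the sharp threshold (Theorem 3).** For Gaussian data, one relabeling step gives exact recovery whenever $n$ exceeds the information-theoretic threshold by a factor $1+\epsilon$.

- **Nonconvexity is necessary (Theorem 4).** With $m$ devices and $\log m\ll n\ll d$, every convex increasing penalty, under every tuning, can leave almost all devices far from all true models.

Section 2 reviews earlier work. Section 3 sets up the problem and Section 4 gives the algorithm. Section 5 states the guarantees, Section 6 treats convex penalties, and Section 7 concludes. Proofs are in the appendix.

## 2 Related work

### 2.1 Clustered federated learning and mixed regression

IFCA [7] needs the number of clusters and a good initialization. Global guarantees for mixed regression have come from specially designed spectral and moment methods. For $L$ clusters, Kong et al. [10] and Jain et al. [9] use some devices with $\tilde O(\sqrt L)$ samples, and Su, Xu and Yang [20] use some with $\tilde O(L)$ samples. For noiseless standard Gaussian designs, Cao, Qi and Wang [4] recently obtained polynomial time with one sample per device.

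These algorithms depend on $L$ more favorably than ours, and we do not claim to improve their sample complexity. Our question is whether descent on the fusion objective already suffices. Theorem 2 also covers data outside their assumptions, since they require the devices of a cluster to have the same, or nearly the same, covariate covariance.

### 2.2 Pairwise fusion penalties

The oracle theorems for concave fusion [15, 16, 22] assert the existence of a good local minimizer. Global minimizers have been analyzed for an $\ell_0$ fusion problem with missing entries [17] and for a penalty on sorted scalar coefficients [19].

The closest recovery results for underdetermined local problems concern convex fusion. Hand and Joshi [8] require the covariates of each cluster to lie in a narrow cone determined by the true models. Li and Li [13] require sparse differences between tasks. Dunlap and Mourrat [5] proved a different limitation of convex fusion, for unsupervised clustering. We know of no earlier guarantee that a computed fusion estimator recovers dense cluster models from generic designs with $n\ll d$.

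We use several known ideas. Shrinking the scale of a nonconvex penalty is graduated nonconvexity [3], which Shah and Koltun [18] applied to fusion. Approaching one component in small steps and then removing it is the strategy of Li and Liang [14]. Eigenvalue bounds over all large subsets come from robust regression [2], and Lemma 3 uses ball growing [12].

**Notations.** We write $[m]=\{1,\dots,m\}$, $\|\cdot\|$ for the Euclidean norm, and $X^+$ for the pseudoinverse. The statement $u\in(1\pm\gamma)v$ means $|u-v|\le\gamma v$.

## 3 Pairwise fusion with underdetermined devices

The devices are partitioned into unknown clusters $G_1,\dots,G_L$ with models $\alpha_1,\dots,\alpha_L\in\mathbb R^d$. Device $i$ has label $z_i$ and data $X_i\in\mathbb R^{n\times d}$, $y_i\in\mathbb R^n$. Its loss is $f_i(x)=\|y_i-X_ix\|^2/n$. For a set $\mathcal A\subseteq[m]$ of active devices, the objective of [22] is

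$$F_{\mathcal A}(\omega)=\sum_{i\in\mathcal A}f_i(\omega_i)+\frac1{2m}\sum_{i,j\in\mathcal A}g(t_{ij}),\qquad t_{ij}=\|\omega_i-\omega_j\|.\tag{1}$$

Each $X_i$ will have full row rank. Let $P_i=X_i^+X_i$ be the projector onto its row space, and put $s_i(x)=X_i^+(y_i-X_ix)$. Then $x+s_i(x)$ is the interpolating model nearest to $x$, which is the limit of local gradient descent from $x$. For all $x,x'$,

$$P_i(x'-x)=s_i(x)-s_i(x'),\qquad \|\nabla f_i(x)\|\ge\tfrac2n\lambda_{\min}(X_iX_i^\top)\,\|s_i(x)\|.\tag{2}$$

**The smoothed SCAD penalty.** Fix $a>2$ and $\Lambda>1$, and let $\xi=\lambda/\Lambda$ and $R=a\lambda$. The penalty optimized in [22] has $g(0)=\xi\lambda/2$ and

$$g'(t)=\begin{cases}\Lambda t,&0\le t\le\xi,\\ \lambda,&\xi<t\le\lambda,\\ (R-t)_+/(a-1),&t>\lambda.\end{cases}\tag{3}$$

Thus $0\le g\le R^2$, and $g'(t)/t$ is nonincreasing and at most $\Lambda$. We use this penalty except in Sections 5.2 and 6.

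When $n<d$, this objective has useless local minimizers for every $\lambda$. Indeed, any choice of interpolating models at mutual distances greater than $R$ is one. An algorithm must therefore be kept away from such points.

## 4 Fusion along a decreasing path

Let $\gamma>0$ be a small parameter, and set

$$\delta=n/d,\qquad\theta=\gamma^2,\qquad\kappa=\gamma^{80}.$$

A *pair* is an ordered pair of distinct active devices. Its margin is $\mu_{ij}=(1-t_{ij}/R)_+$. A pair is *linked* if $\mu_{ij}\ge\theta$ and *tight* if $\mu_{ij}\ge12\gamma$.

### 4.1 Stable points

The penalty is not twice differentiable, so we state second-order stationarity through an upper bound on its Hessian. Put $H_{ij}=\Lambda I$ if $t_{ij}\le3R/4$. Otherwise put

$$H_{ij}=\frac1{a-1}\left[(2\mu_{ij}+\theta)I-\mathbf 1\{\mu_{ij}\ge\theta/4\}\frac{(\omega_i-\omega_j)(\omega_i-\omega_j)^\top}{t_{ij}^2}\right].$$

In both cases $H_{ij}\preceq\Lambda I$. Define

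$$Q_\omega(h)=\frac2n\sum_{i\in\mathcal A}\|X_ih_i\|^2+\frac1{2m}\sum_{i,j\in\mathcal A}(h_i-h_j)^\top H_{ij}(h_i-h_j).$$

**Definition 1 (Stable point).** A point $\omega$ is *stable* if $\|\nabla F_{\mathcal A}(\omega)\|\le\kappa R$ and $Q_\omega(h)\ge-\kappa\delta\|h\|^2$ for all $h$.

**Proposition 1.** *Every local minimizer of $F_{\mathcal A}$ is stable. Suppose that $n\le d$ and $\|X_i\|^2\le2d$ for all $i$. From any point with zero loss, $O(m/(\kappa^2\delta))$ gradient and negative-curvature steps reach a stable point without increasing $F_{\mathcal A}$.*

### 4.2 The algorithm

**Algorithm 1.**

*Input:* a model $x^0$, a radius $\rho_0$, an accuracy $\Delta$, a lower bound $\pi$ on the cluster proportions, and $\gamma$.

Set $\mathcal A=[m]$. While $|\mathcal A|>\pi m/4$, perform the following pass.

1. **[Initialization]** Set $x=x^0$ and $\rho=\rho_0$.
2. While $\rho>\Delta$, perform the following stage with $R=\sqrt{2\delta}\,\rho$ and $\lambda=R/a$.
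   - **[Broadcast]** Each active device receives $x$ and sets $\omega_i^0=x+s_i(x)$.
   - **[Descent]** Compute *any* stable point $\omega$ with $F_{\mathcal A}(\omega)\le F_{\mathcal A}(\omega^0)$.
   - **[Server update]** If fewer than $\gamma^4m^2$ pairs are tight, go to step 3. Otherwise choose $j\in\mathcal A$ to maximize the number of tight pairs whose two models both lie within $2R$ of $\omega_j$. Set $x\leftarrow\omega_j$ and $\rho\leftarrow(1-4\gamma)\rho$.
3. **[Removal]** Output $x$. Assign to it the active devices with $f_i(x)\le\rho^2$, and remove them from $\mathcal A$.

**Remark 1 (Relation to FPFC).** The objective is that of FPFC, but the schedule differs. The warmup scheme of [22] increases $\lambda$. We decrease it, broadcast one device model per stage, and extract one cluster per pass. The convergence theorem of [22] is first order, so an ADMM output must be checked against the conditions of the descent step. Gradients and products with $Q_\omega$ each require one $d$-vector exchanged per device in each direction, and no raw data.

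## 5 Theoretical guarantees

**Assumption 1 (Clusters).** $|G_l|\ge\pi m$ for all $l$, and $\|\alpha_l-\alpha_k\|\ge b$ for $l\ne k$. In particular, $L\le1/\pi$.

### 5.1 Global recovery with the SCAD penalty

**Assumption 2 (Random design).** $y_i=X_i\alpha_{z_i}+\sigma\tau_i$. All entries of all $X_i$ and $\tau_i$ are independent, with mean zero, variance one and sub-Gaussian norm at most $K_0$.

Fix $0<\Delta\le b/3$ and $0<\chi\le\Delta^2/(\Delta^2+\sigma^2)$. We take $\gamma=c_0\chi\pi^3$ and assume

$$n\ge C_0\gamma^{-2}\log(1/\gamma),\qquad d\ge n/\kappa,\qquad m\ge d/\kappa.\tag{4}$$

Here $c_0$ is sufficiently small and $C_0$ is sufficiently large. These constants, and the generic constants $c,C>0$, depend only on $a$, $\Lambda$ and $K_0$. The constants $c,C$ do not depend on the choice of $c_0$.

**Lemma 1 (Uniform concentration).** *Under Assumption 2 and (4), for any sufficiently small $\gamma$, the following hold with probability at least $1-4me^{-c\gamma^2d}$.*

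*(a) The $n$ singular values of each $X_i$ lie in $(1\pm\gamma/4)\sqrt d$.*

*(b) $\sum_{i\in S}P_i\preceq2\delta(|S|+\kappa m)I$ for every $S\subseteq[m]$.*

*(c) For every $(v,t)\in\mathbb R^{d+1}$, all but $\kappa m$ devices satisfy*

$$\|X_iv+t\tau_i\|\in(1\pm\gamma/4)\sqrt n\,\|(v,t)\|,\qquad\|X_i^+(X_iv+t\tau_i)\|\in(1\pm\gamma)\sqrt\delta\,\|(v,t)\|.$$

Put $D_l(x)=(\|\alpha_l-x\|^2+\sigma^2)^{1/2}$. Device $i$ is *typical at $x$* if it satisfies (c) for $(\alpha_{z_i}-x,\sigma)$. In that case

$$\sqrt{f_i(x)}\in(1\pm\gamma/4)D_{z_i}(x),\qquad\|s_i(x)\|\in(1\pm\gamma)\sqrt\delta\,D_{z_i}(x).\tag{5}$$

At every $x$, including points chosen from the data, each cluster has at most $\kappa m$ atypical devices.

The next four lemmas describe one stage, on the event of Lemma 1. We suppose that each cluster is either *remaining*, with at least $\pi m/2$ active devices, or *exhausted*, with at most $\kappa m$. The point $\omega$ is stable, and $Nm^2$ denotes its number of linked pairs.

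**Lemma 2 (Descent preserves links).** *Suppose that the stage starts from $x$ with $D_l(x)\le(1-4\gamma)\rho$ for a remaining cluster $l$. If fewer than $\gamma^4m^2$ pairs of $\omega$ are tight, then $N\ge c\pi^2$.*

**Lemma 3 (Linked devices share a center).** *If $N\ge\gamma$, there are $\bar x\in\mathbb R^d$ and $S\subseteq\mathcal A$ with $|S|\ge Nm/8$ such that, for $i\in S$,*

$$\|\omega_i-\bar x-s_i(\bar x)\|\le\theta^2R,\qquad\|s_i(\bar x)\|\le(1-\theta/2)R/\sqrt2.$$

**Lemma 4 (Loose groups are unstable).** *If $\rho^2\ge\sigma^2+\Delta^2$ and fewer than $\gamma^4m^2$ pairs are tight, then $N\le C\gamma L/\chi$.*

**Lemma 5 (Tight groups make progress).** *If at least $\gamma^4m^2$ pairs are tight, the model $\omega_j$ chosen by the server satisfies $D_l(\omega_j)\le(1-8\gamma)\rho$ for some remaining cluster $l$.*

Lemma 4 is where nonconvexity is used. Just inside its cutoff, SCAD has negative radial curvature of order one, while its transverse curvature is only of the order of the margin. Now move all devices by a common vector, projected onto their null spaces so that no loss changes. The directions to the true models span at most $L$ dimensions. One such move therefore captures a share of the radial curvature that does not depend on $d$.

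Lemmas 2 and 4 are incompatible when $c_0$ is small. Each stage must therefore produce many tight pairs until $\rho^2$ falls below $\sigma^2+\Delta^2$. This gives the main result.

**Theorem 1.** *Suppose that Assumptions 1 and 2 and condition (4) hold. With probability at least $1-4me^{-c\gamma^2d}$, the following is true for every $x^0$, every $\rho_0\ge\Delta+2\max_lD_l(x^0)$, and every choice of stable points in the descent steps.*

*Algorithm 1 outputs exactly $L$ models, and after reordering*

$$\max_{l\in[L]}\|\hat\alpha_l-\alpha_l\|\le\Delta.$$

*All but $L^2\kappa m$ devices are assigned to their own cluster. The number of stages is at most $L(1+\gamma^{-1}\log(\rho_0/\Delta))$.*

**Remark 2 (Sample size).** When $\sigma=O(\Delta)$, it suffices to take $n$ of order $\pi^{-6}\log(2/\pi)$ and $m\ge d\cdot\mathrm{poly}(1/\pi)$, once $d\ge\mathrm{poly}(1/\pi)$. Surplus local samples can be set aside. The initial error affects only the number of stages. When $\sigma=0$ we may take $\chi=1$, and the same data give any accuracy. The exponents are large and have not been optimized.

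### 5.2 A guarantee for every local minimizer

The useless minimizers of Section 3 exist because SCAD is flat at large distances. A weak logarithmic tail removes them. It also lets us drop all distributional assumptions.

Let $B\ge\Delta>0$. In this subsection $\delta>0$ is a free parameter, typically of order $n/d$. Set

$$A=\Big(\frac B{\pi\Delta}\Big)^2,\quad p=2A,\quad\eta=(1+A)^{-p},\quad\varepsilon=\frac{\eta\pi^3}{6A},\quad\nu=8\sqrt\delta\,\Delta,$$

and define

$$g(t)=\frac{\nu^2}8\left[\frac{1-(1+t^2/\nu^2)^{-p}}p+\eta\log\Big(1+\frac{t^2}{\nu^2}\Big)\right].\tag{6}$$

This penalty is smooth and increasing, and it is concave for $t\ge\nu$.

**Assumption 3 (Fixed design).** For some $K\ge1$:

1. $X_iX_i^\top\succeq nI$ for all $i$.
2. $\delta I\preceq|S|^{-1}\sum_{i\in S}P_i\preceq K^2\delta I$ whenever $|S|\ge\varepsilon m$.
3. $\|s_i(\alpha_{z_i})\|\le\sqrt\delta\,\Delta$ and $\|s_i(\alpha_l)\|\le\sqrt\delta\,B$ for all $i$ and $l$.

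**Theorem 2.** *Suppose that Assumptions 1 and 3 hold, $g$ is given by (6), and $|\mathcal A|\ge\pi m/2$. Let $\omega$ be any point with $\nabla F_{\mathcal A}(\omega)=0$ and $\nabla^2F_{\mathcal A}(\omega)\succeq0$. Let $x$ be a device model $\omega_j$ with the largest number of device models within distance $\nu$.*

*(a) At least $\varepsilon m$ active devices of a single cluster $l$ have models within $\nu$ of $x$, and $\|x-\alpha_l\|\le10\Delta$.*

*(b) Suppose also that $b>22K\Delta$. Start with $\mathcal A=[m]$. While $|\mathcal A|>\pi m/4$, take any such $\omega$, output $x$, and remove the devices with $\|s_i(x)\|\le11K\sqrt\delta\,\Delta$. This procedure outputs exactly $L$ models, one within $10\Delta$ of each $\alpha_l$.*

The theorem places no condition on the initialization or the objective value. Its assumption allows a different covariance on every device.

**Proposition 2.** *Let the rows of $X_i$ be $\mathcal N(0,\Sigma_i)$ with $I\preceq\Sigma_i\preceq K_1I$. Let the errors in $y_i-X_i\alpha_{z_i}$ be $\mathcal N(0,\sigma_i^2)$ with $\sigma_i\le\sigma$, and let all rows and errors be independent. Take $\Delta\ge8\sqrt{K_1}\,\sigma$ and $B\ge\Delta+8K_1\max_{k,l}\|\alpha_k-\alpha_l\|$. There is $C=C(K_1)$ such that, if*

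$$C\log m\le n\le d/C,\qquad m\ge Cd/\varepsilon,$$

*then Assumption 3 holds with $\delta=n/(8K_1d)$ and $K=8K_1$, with probability at least $1-1/m$.*

**Remark 3 (Gradient descent).** The objective in Theorem 2 is analytic and coercive, and its gradient is Lipschitz. Gradient descent with a small constant step therefore converges [1]. From almost every start, the limit has a positive semidefinite Hessian [11], so the theorem applies. The price is in the number of devices. It remains linear in $d$, but $1/\varepsilon=\exp(O(A\log(2A)))$, whereas Theorem 1 is polynomial in $1/\pi$.

### 5.3 The oracle estimator

To label every device, split the devices at random into two halves. Run Algorithm 1 on each half, with $\pi/2$ in place of $\pi$. Assign each device to the model from the *other* half that has the smallest loss on its data. Finally, match the two lists of models by proximity and compute least squares within each cluster.

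This refinement is standard. Theorem 1 supplies the accurate models that it needs.

**Theorem 3.** *Suppose that Assumption 2 holds with Gaussian entries. Fix $L\ge2$, $\pi$, $\sigma>0$, $b=\min_{k\ne l}\|\alpha_k-\alpha_l\|>0$ and $\epsilon\in(0,1)$. Let $n/d\to0$ and $m/d\to\infty$, and put*

$$n^*=\frac{2\log m}{\log(1+b^2/(4\sigma^2))}.$$

*(a) Suppose that Assumption 1 holds, $n\ge(1+\epsilon)n^*$, $\Delta$ is a sufficiently small constant, and $\rho_0$ is as in Theorem 1. With probability tending to one, the procedure labels all devices correctly and returns the oracle least squares estimator.*

*(b) Suppose that $n\le(1-\epsilon)n^*$ and the labels are independent and uniform. With probability tending to one, any procedure mislabels some device, even if it is given the true models.*

## 6 Comparison with convex penalties

Yu et al. observed in a simulation that the penalties $\lambda t$ and $\lambda t^2$ miss the clusters for every $\lambda$. With underdetermined devices, this failure extends to all convex increasing penalties.

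**Theorem 4.** *Let the designs be standard Gaussian, $\sigma=0$, $L=2$, $|G_1|=|G_2|$, and $\alpha_1=-\alpha_2$ with $\|\alpha_1\|=1$. Suppose that $n/\log m\to\infty$, $n/d\to0$ and $m/d\to\infty$. With probability tending to one, the following holds for every convex, strictly increasing $g$ on $[0,\infty)$ and every minimizer $\omega$ of $F_{[m]}$: all but $o(m)$ devices satisfy*

$$\min_l\|\omega_i-\alpha_l\|\ge1/10.$$

Convex fusion thus places no positive fraction of the devices near either model, even when $n$ is almost proportional to $d$. For the same two clusters, Theorem 1 needs only a constant number of samples per device.

## 7 Conclusion

We proved that local optimization of a nonconvex pairwise fusion objective recovers an unknown number of regression clusters from an arbitrary start. It does so when each device is far from identifying its own model, and in a regime where convex fusion fails.

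Our results concern linear models and extract one cluster per pass. They do not cover the unsmoothed SCAD penalty or the unmodified FPFC iteration. The constants are too conservative to guide practical tuning. It remains open whether fusion can achieve polynomial dependence on $1/\pi$ under device-specific covariances.

# Appendix

## A Proof of Proposition 1

Let $\psi(v)=g(\|v\|)$. Along every line, $\psi$ is continuously differentiable and piecewise twice differentiable. Its gradient is $\Lambda$-Lipschitz. Its Hessian vanishes for $\|v\|>R$, and for $R/2\le\|v\|<R$ it equals

$$\frac1{a-1}\left[\Big(\frac R{\|v\|}-1\Big)(I-\hat v\hat v^\top)-\hat v\hat v^\top\right],\qquad\hat v=\frac v{\|v\|}.$$

Suppose that $t_{ij}>3R/4$ and $\|v-(\omega_i-\omega_j)\|\le\theta R/10$. Then $R/\|v\|-1\le2\mu_{ij}+\theta/5$. The projector $\hat v\hat v^\top$ differs from the projector onto $\omega_i-\omega_j$ by at most $\theta/5$ in operator norm. If $\mu_{ij}\ge\theta/4$, then also $\|v\|<R$. Hence $\nabla^2\psi(v)\preceq H_{ij}$ wherever it exists. For $t_{ij}\le3R/4$ we use the Lipschitz bound. Integration gives

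$$F_{\mathcal A}(\omega+h)\le F_{\mathcal A}(\omega)+\langle\nabla F_{\mathcal A}(\omega),h\rangle+\tfrac12Q_\omega(h)\qquad\text{for }\|h\|\le\theta R/20.\tag{A.1}$$

At a local minimizer the gradient vanishes, and (A.1) forces $Q_\omega\ge0$. This proves the first claim.

The gradient of $F_{\mathcal A}$ is $(4/\delta+\Lambda)$-Lipschitz. If its norm exceeds $\kappa R$, a gradient step lowers $F_{\mathcal A}$ by at least $c\kappa^2\delta R^2$. If $Q_\omega$ has an eigenvalue below $-\kappa\delta$, take a corresponding eigenvector $h$ of length $\theta R/20$, with its sign chosen so that $\langle\nabla F_{\mathcal A},h\rangle\le0$. By (A.1), this step lowers $F_{\mathcal A}$ by at least $\kappa\delta\theta^2R^2/800\ge c\kappa^2\delta R^2$. The objective starts below $mR^2$ and is nonnegative, which bounds the number of steps. ∎

## B Proof of Theorem 1

### B.1 Proof of Lemma 1

We use [21, Theorem 4.6.1]. If an $M\times q$ matrix has independent, centered, isotropic rows of bounded sub-Gaussian norm, then its $q$ singular values are within $C(\sqrt q+t)$ of $\sqrt M$ with probability at least $1-2e^{-t^2}$.

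Applying this to each $X_i^\top$ with $t=c\gamma\sqrt d$ gives (a).

Let $k=\lceil\kappa m/2\rceil$, so that $d/2\le k\le\kappa m$. For a set $S$ of $k$ devices, stack the matrices $[X_i,\tau_i]$ with $i\in S$. By (4), its singular values lie in $(1\pm\gamma/4)\sqrt{kn}$ except with probability $2e^{-c\gamma^2kn}$. There are at most $(2e/\kappa)^k$ such sets. For large $C_0$, the bound therefore holds for all of them except with probability $2e^{-d}$.

By (a), $P_i\preceq X_i^\top X_i/((1-\gamma/4)^2d)$. Hence $\sum_{i\in S}P_i\preceq2\delta kI$ when $|S|=k$. Covering a general $S$ by $\lceil|S|/k\rceil$ such sets gives (b).

Fix any $(v,t)$. If $k$ devices violated the first bound in (c) on the same side, their stacked matrix would violate the singular value bound. So there are at most $2(k-1)\le\kappa m$ violations. The second bound follows from the first and (a). ∎

From now on we work on this event. By (b), every vector $v$ satisfies

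$$\sum_i\|P_iv\|^2\le4\delta m\|v\|^2,\qquad\sum_i\|P_iv\|\le2\sqrt\delta\,m\|v\|.\tag{B.1}$$

Consequently, if $p_i\in\operatorname{range}P_i$ and $\|p_i\|,\|v_k\|\le r$, with $i$ and $k$ ranging over subsets of $[m]$, then

$$\sum_{i,k}|\langle p_i,v_k\rangle|\le2\sqrt\delta\,r^2m^2.\tag{B.2}$$

At a stable point, $\|\nabla f_i(\omega_i)\|\le\lambda+\kappa R\le R$. Then (2) and (a) give

$$\|s_i(\omega_i)\|\le\delta R,\qquad\text{so}\qquad\|P_i(\omega_i-x)-s_i(x)\|\le\delta R\quad\text{for every }x.\tag{B.3}$$

We use freely that $\delta\le\kappa$, $1/m\le\kappa$ and $L\le1/\gamma$.

### B.2 Proof of Lemma 2

Let $\phi(t)=g(R)-g(t)$. This function is nonincreasing, takes values in $[0,R^2]$, and equals $(R-t)_+^2/(2(a-1))$ for $t\ge R/2$. The losses vanish at $\omega^0$, so the descent condition implies

$$\sum_{\text{pairs}}\phi(t_{ij})\ge\sum_{\text{pairs}}\phi(\|s_i(x)-s_j(x)\|).\tag{B.4}$$

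At least $\pi m/3$ active devices of $G_l$ are typical at $x$. By (5), they satisfy $\|s_i(x)\|\le(1-3\gamma)R/\sqrt2$. By (B.2), all but $\gamma^4m^2$ of their pairs have $|\langle s_i(x),s_j(x)\rangle|\le\theta^2R^2$. Thus at least $\pi^2m^2/10$ pairs have $\|s_i(x)-s_j(x)\|\le(1-2\gamma)R$. The right side of (B.4) is therefore at least $c\pi^2\gamma^2R^2m^2$.

Split the left side into tight pairs, other linked pairs and unlinked pairs. It is at most $C(\gamma^4+\gamma^2N+\theta^2)R^2m^2$. Since $\theta=\gamma^2$ and $\gamma\le c_0\pi$, we obtain $N\ge c\pi^2$. ∎

### B.3 Proof of Lemma 3

**Step 1: a ball with a thin boundary.** The graph of linked pairs has $Nm^2/2$ edges. Repeatedly delete vertices of degree less than $Nm/2$. Fewer than $Nm^2/2$ edges are deleted, so a nonempty set $U$ of minimum degree at least $Nm/2$ remains. Fix $j_0\in U$ and put $x_0=\omega_{j_0}$.

Let $J=\lceil\gamma^{-13}\rceil$. For some $k\in\{0,\dots,J-1\}$, the shell

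$$\{i\in\mathcal A:2kR<\|\omega_i-x_0\|\le2(k+1)R\}$$

contains at most $m/J$ devices. Let $Z=\{i\in\mathcal A:\|\omega_i-x_0\|\le(2k+1)R\}$. If $i\in Z$, $j\notin Z$ and $t_{ij}<R$, then both devices lie in this shell. There are thus at most $(m/J)^2$ such boundary pairs.

**Step 2: the first-order condition.** For $i\in Z$, put

$$p_i=P_i(\omega_i-x_0),\qquad e_i=(I-P_i)(\omega_i-x_0).$$

Both vectors have norm at most $2JR$. Let

$$c_{ij}=|\langle p_i,p_j\rangle|+|\langle p_i,e_j\rangle|+|\langle p_j,e_i\rangle|.$$

By (B.2), $\sum_{i,j\in Z}c_{ij}\le24J^2\sqrt\delta\,R^2m^2\le CR^2m^2/J$.

Let $h_i=e_i$ on $Z$ and $h_i=0$ elsewhere. Put $w_{ij}=g'(t_{ij})/t_{ij}$, with value $\Lambda$ when $t_{ij}=0$. Since $X_ih_i=0$,

$$\sum_{i,j}w_{ij}\langle\omega_i-\omega_j,h_i-h_j\rangle=2m\langle\nabla F_{\mathcal A}(\omega),h\rangle\le4\kappa JR^2m^2.$$

Each boundary pair contributes at most $2JR^2$ in absolute value. For $i,j\in Z$, the orthogonality of $p_i$ and $e_i$ gives

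$$\langle\omega_i-\omega_j,e_i-e_j\rangle\ge\|e_i-e_j\|^2-c_{ij}.$$

Combining these bounds,

$$\sum_{i,j\in Z}w_{ij}\|e_i-e_j\|^2\le CR^2m^2/J.$$

Call a linked pair in $Z$ *good* if $\|e_i-e_j\|\le\theta^2R/3$ and $c_{ij}\le\theta^2R^2$. Linked pairs have $w_{ij}\ge\theta/(a-1)$. Hence at most $Cm^2/(J\theta^5)\le C\gamma^3m^2$ linked pairs in $Z$ are not good.

**Step 3: choosing the center.** The set $U'=U\cap Z$ contains the neighbors of $j_0$ in $U$, so $|U'|\ge Nm/2$. As $N\ge\gamma$, the number of good pairs in $U'$ is at least

$$|U'|Nm/2-(m/J)^2-C\gamma^3m^2\ge|U'|Nm/4.$$

Goodness is symmetric, so at least half of these pairs have $\|p_i\|\le\|p_j\|$. Some $j\in U'$ therefore has a set $S$ of at least $Nm/8$ such partners $i$. For $i\in S$,

$$2\|p_i\|^2\le\|p_i\|^2+\|p_j\|^2\le t_{ij}^2+2c_{ij}\le\big((1-\theta)^2+2\theta^2\big)R^2.$$

Put $\bar x=x_0+e_j$. Then $\omega_i-\bar x=p_i+(e_i-e_j)$. By (B.3), both $\|\omega_i-\bar x-s_i(\bar x)\|$ and $\|s_i(\bar x)-p_i\|$ are at most $\theta^2R/3+\delta R\le\theta^2R$. The two claims follow. ∎

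### B.4 Proof of Lemma 4

We may assume $N\ge\gamma$. Take $\bar x$ and $S$ from Lemma 3, and write $s_i=s_i(\bar x)$ and $u_i=\alpha_{z_i}-\bar x$.

**Step 1: most devices of $S$ are far from their true models.** By (B.2), all but $\gamma^4m^2$ pairs in $S$ satisfy

$$|\langle s_i,s_k\rangle|\le\theta^2R^2.\tag{B.5}$$

For these pairs,

$$t_{ik}\le(\|s_i\|^2+\|s_k\|^2+2\theta^2R^2)^{1/2}+2\theta^2R,$$

so $\mu_{ik}\ge\theta/4$. Such a pair is tight if both $\|s_i\|$ and $\|s_k\|$ are at most $(1-13\gamma)R/\sqrt2$. The number $q$ of devices in $S$ satisfying this norm bound therefore obeys $q(q-1)\le2\gamma^4m^2$. Hence $q\le2\gamma^2m$.

Let $v_1,\dots,v_r$ be an orthonormal basis of $\operatorname{span}\{\alpha_l-\bar x:l\in[L]\}$, so that $r\le L$. Delete the $q$ devices above from $S$. Also delete those that violate Lemma 1(c) for one of the at most $3L+1$ vectors

$$(\alpha_l-\bar x,\sigma),\qquad(\alpha_l-\bar x,0),\qquad(0,\sigma),\qquad(v_j,0).$$

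The resulting set $S'$ has $|S'|\ge Nm/16$.

For $i\in S'$, (5) gives $\|u_i\|^2+\sigma^2\ge(1-14\gamma)^2\rho^2$. Also $\sigma^2\le(1-\chi)(\sigma^2+\Delta^2)\le(1-\chi)\rho^2$. Since $\gamma\le c_0\chi$,

$$\|u_i\|^2\ge\chi\rho^2/2.\tag{B.6}$$

**Step 2: a common direction.** We have $s_i=P_iu_i+\sigma X_i^+\tau_i$. For $i\in S'$, Lemma 1(c) gives

$$2\langle s_i,u_i\rangle=\|s_i\|^2+\|P_iu_i\|^2-\|\sigma X_i^+\tau_i\|^2\ge\delta\big[2(1-\gamma)^2\|u_i\|^2-4\gamma\sigma^2\big].$$

By (B.6) and $\sigma\le\rho$, the right side is at least $\delta\|u_i\|^2$. Since $u_i$ lies in the span of the basis,

$$\sum_{j\le r}\langle s_i,v_j\rangle^2\ge\delta^2\|u_i\|^2/4\ge\delta\chi R^2/16.$$

Thus for some basis vector $v$, the numbers $\zeta_i=\langle s_i,v\rangle$ satisfy $\sum_{i\in S'}\zeta_i^2\ge|S'|\delta\chi R^2/(16L)$. It follows that

$$\sum_{i,k\in S'}(\zeta_i+\zeta_k)^2\ge2|S'|\sum_{i\in S'}\zeta_i^2\ge c\,\frac{\chi N^2}L\,\delta R^2m^2.\tag{B.7}$$

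On $S'$ we also have $\|P_iv\|^2\le2\delta$, and hence $\zeta_i^2\le\delta R^2$.

For every active device, set $h_i=(I-P_i)v$. Then $X_ih_i=0$, $\|h\|^2\le m$, and $h_k-h_i=(P_i-P_k)v$.

**Step 3: the negative terms of $Q_\omega(h)$.** For $i,k\in S'$, write

$$\langle\omega_i-\omega_k,(P_i-P_k)v\rangle=\zeta_i+\zeta_k+r_{ik}.$$

By (B.3),

$$|r_{ik}|\le2\delta R+\sqrt{2\delta}\,\big(\|P_i(\omega_k-\bar x)\|+\|P_k(\omega_i-\bar x)\|\big).$$

Since $\|\omega_i-\bar x\|\le R$ on $S$, (B.1) gives $\sum_{i,k\in S'}r_{ik}^2\le C\delta^2R^2m^2$.

Let $E$ be the set of pairs in $S'$ that satisfy (B.5) and are not tight. For each of them, $H_{ik}$ contains its negative term. Restricting (B.7) to $E$ removes at most $3\gamma^4m^2$ terms, including the diagonal, and each is at most $4\delta R^2$. Since $t_{ik}\le R$,

$$\sum_{(i,k)\in E}\frac{\langle\omega_i-\omega_k,h_i-h_k\rangle^2}{t_{ik}^2}\ge\delta m^2\Big(c\frac{\chi N^2}L-C\gamma^4\Big).\tag{B.8}$$

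**Step 4: the positive terms.** For any symmetric set $E'$ of pairs, Lemma 1(b) gives

$$\sum_{(i,k)\in E'}\|h_i-h_k\|^2\le4\sum_k\sum_{i:(i,k)\in E'}\|P_iv\|^2\le8\delta(|E'|+\kappa m^2).$$

The coefficient of $I$ in $H_{ik}$ is at most $\Lambda$ on tight pairs, at most $C\gamma$ on other linked pairs, and at most $C\theta$ on unlinked pairs. These terms therefore total at most $C\delta m^2(\gamma^4+\gamma N+\theta)\le C\gamma N\delta m^2$.

Together with (B.8) and stability, this gives

$$-2\kappa\delta m^2\le2mQ_\omega(h)\le\delta m^2\Big(C\gamma N-c\frac{\chi N^2}L\Big).$$

Since $\kappa\le\gamma N$, we conclude that $N\le C\gamma L/\chi$. ∎

### B.5 Proof of Lemma 5

Let $\deg(i)$ be the degree in the graph of tight pairs. By Cauchy–Schwarz, $\sum_i\deg(i)^2\ge\gamma^8m^3$. This sum counts walks of length two, so some device starts at least $\gamma^8m^2$ such walks. Consequently, the server's choice $x=\omega_j$ has at least $\gamma^8m^2$ tight pairs $(i,k)$ within distance $2R$.

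Write $s_i=s_i(x)$. By (B.3), the devices in these pairs have $\|s_i\|\le3R$. Discard a pair in any of the following cases:

- One of its devices is atypical at $x$ or belongs to an exhausted cluster.
- $\|P_i(\omega_k-x)\|$ or $\|P_k(\omega_i-x)\|$ exceeds $\theta R$.
- $|\langle s_i,s_k\rangle|>\theta R^2$.

By (B.1) and (B.2), at most $C(L\kappa+\delta/\theta^2+\sqrt\delta/\theta)m^2<\gamma^8m^2$ pairs are discarded.

For a surviving pair, (B.3) gives $\langle\omega_i-\omega_k,s_i\rangle\ge\|s_i\|^2-6\theta R^2$. The same holds with $i$ and $k$ exchanged. Therefore

$$t_{ik}^2\ge2\langle\omega_i-\omega_k,s_i-s_k\rangle-\|s_i-s_k\|^2\ge\|s_i\|^2+\|s_k\|^2-14\theta R^2.$$

Let $D=\min\{D_{z_i}(x),D_{z_k}(x)\}$. Using tightness, (5) and $R^2=2\delta\rho^2$, we get

$$(1-\gamma)^2D^2\le\big((1-12\gamma)^2+14\gamma^2\big)\rho^2.$$

Hence $D\le(1-8\gamma)\rho$. ∎

### B.6 Completion of the proof

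Consider a pass that begins with every cluster remaining or exhausted, and with at least one remaining. We claim that throughout the pass

$$D_l(x)\le(1-4\gamma)\rho\quad\text{for some remaining cluster }l.\tag{B.9}$$

This holds initially by the choice of $\rho_0$. Each server update preserves it by Lemma 5, because $1-8\gamma\le(1-4\gamma)^2$.

Suppose that a stage with $\rho^2\ge\sigma^2+\Delta^2$ had fewer than $\gamma^4m^2$ tight pairs. Lemmas 2 and 4 would give

$$c\pi^2\le N\le C\gamma L/\chi\le Cc_0\pi^2,$$

which is false for small $c_0$. The pass therefore ends with $\rho^2\le\sigma^2+\Delta^2$, after at most $1+\gamma^{-1}\log(\rho_0/\Delta)$ stages. By (B.9), its output satisfies $\|x-\alpha_l\|\le\Delta$.

By (5) and (B.9), every active device of $G_l$ that is typical at $x$ is removed. For $k\ne l$, we have $\|x-\alpha_k\|\ge2\Delta$. A typical device of $G_k$ therefore satisfies

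$$f_i(x)\ge(1-\gamma/2)(\sigma^2+4\Delta^2)\ge(1-\gamma/2)(1+3\chi)\rho^2>\rho^2,$$

and it stays active.

Each pass thus exhausts one remaining cluster and removes at most $\kappa m$ devices from each other cluster. Since $L\kappa\le\pi/4$, induction shows that every cluster stays remaining or exhausted. It also shows that the outer loop continues exactly while some cluster remains. There are therefore $L$ passes, and at most $L^2\kappa m$ devices are misassigned or left over. ∎

## C Proofs of Theorem 2 and Proposition 2

### C.1 Proof of Theorem 2

In this proof, sums run over ordered $(i,j)\in\mathcal A^2$, including $i=j$. We write $\sum'$ for the sum restricted to $z_i=z_j$. Put

$$w(q)=(1+q)^{-p-1}+\eta(1+q)^{-1},\qquad q_{ij}=t_{ij}^2/\nu^2,\qquad w_{ij}=w(q_{ij}).$$

Then $g'(t)=t\,w(t^2/\nu^2)/4\le\nu/4$. Stationarity, (2) and Assumption 3 give $\|s_i(\omega_i)\|\le\nu/8=\sqrt\delta\,\Delta$.

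**Step 1: moving all devices toward one true model.** Fix $l$, and set

$$r_i=P_i(\omega_i-\alpha_l),\qquad h_i=\alpha_l+r_i-\omega_i.$$

Then $X_ih_i=0$. By (2), $\|r_i\|\le2\sqrt\delta B$ for all $i$, and $\|r_i\|\le\nu/4$ for $i\in G_l$.

Write $\omega_{ij}=\omega_i-\omega_j$ and $h_{ij}=h_i-h_j$. The first- and second-order conditions along $h$ are

$$\sum w_{ij}\langle\omega_{ij},h_{ij}\rangle=0,\qquad\frac2{\nu^2}\sum|w'(q_{ij})|\langle\omega_{ij},h_{ij}\rangle^2\le\sum w_{ij}\|h_{ij}\|^2.$$

Since $\omega_{ij}+h_{ij}=r_i-r_j$, the first condition gives

$$\sum w_{ij}\|h_{ij}\|^2=\sum w_{ij}\big(\|r_i-r_j\|^2-t_{ij}^2\big).$$

Here $\|r_i-r_j\|^2\le16\delta B^2=\pi^2A\nu^2/4$. If $i,j\in G_l$ and $t_{ij}>\nu$, then

$$|\langle\omega_{ij},h_{ij}\rangle|\ge t_{ij}^2-t_{ij}\nu/2\ge t_{ij}^2/2.$$

Substitute these bounds into the second-order condition and drop nonnegative terms. We obtain

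$$\sum_{i,j\in G_l\cap\mathcal A}\Big[\tfrac12|w'(q_{ij})|q_{ij}^2\mathbf 1\{q_{ij}>1\}+w_{ij}q_{ij}\Big]\le\frac{\pi^2A}4\sum w_{ij}.\tag{C.1}$$

**Step 2: positive definiteness.** For $r>0$,

$$(1+q)^{-r}=\frac1{\Gamma(r)}\int_0^\infty e^{-s(1+q)}s^{r-1}\,ds.$$

Hence $(w_{ij})$ is a mixture of Gaussian kernel matrices and is positive semidefinite. Write the all-ones vector as the sum of the $L$ cluster indicators. Cauchy–Schwarz then gives $\sum w_{ij}\le L\sum'w_{ij}$.

Summing (C.1) over $l$ and using $L\pi\le1$ yields $\sum'\varphi(q_{ij})\le0$, where

$$\varphi(q)=\tfrac12|w'(q)|q^2\mathbf 1\{q>1\}+w(q)(q-A/4).$$

**Step 3: counting close devices.** We bound $\varphi$ on three ranges.

- For $q\le1$, we have $w(q)\le2$, so $\varphi(q)\ge-A/2$.
- For $1<q\le A$, we have $w(q)\le2(1+q)^{-p-1}$. The first term of $\varphi$ is at least $\frac p4(1+q)^{-p-1}\ge Aw(q)/4$. Hence $\varphi(q)\ge qw(q)\ge\eta/2$.
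- For $q>A$, we have $\varphi(q)\ge\frac34qw(q)\ge3\eta/8$.

Let $\beta$ be the fraction of terms of $\sum'$ with $q_{ij}\le1$. Then $(1-\beta)\eta/4\le\beta A/2$, so $\beta\ge\eta/(3A)$.

The sum $\sum'$ has at least $|\mathcal A|^2/L$ terms. The number of models within $\nu$ of $x$ is therefore at least

$$\frac{\eta|\mathcal A|}{3AL}\ge\frac{\varepsilon m}\pi\ge L\varepsilon m.$$

At least $\varepsilon m$ of these devices belong to one cluster $G_l$. Each of them satisfies $\|P_i(x-\alpha_l)\|\le\nu+\nu/4=10\sqrt\delta\,\Delta$. The lower eigenvalue bound in Assumption 3 gives $\|x-\alpha_l\|\le10\Delta$. This proves (a).

**Step 4: removal.** By (2), $\|s_i(x)\|$ differs from $\|P_i(x-\alpha_{z_i})\|$ by at most $\sqrt\delta\,\Delta$.

The upper eigenvalue bound shows that fewer than $\varepsilon m$ devices have $\|P_i(x-\alpha_l)\|>10K\sqrt\delta\,\Delta$. Thus fewer than $\varepsilon m$ devices of $G_l$ stay active, and (a) cannot return this cluster again.

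For $k\ne l$, we have $\|x-\alpha_k\|>12K\Delta$. The lower eigenvalue bound shows that fewer than $\varepsilon m$ devices have $\|P_i(x-\alpha_k)\|\le12K\sqrt\delta\,\Delta$. Thus fewer than $\varepsilon m$ devices of $G_k$ are removed.

Since $L\varepsilon\le\pi/4$, we have $|\mathcal A|\ge\pi m/2$ until all clusters are found, and $|\mathcal A|\le\pi m/4$ afterwards. This proves (b). ∎

### C.2 Proof of Proposition 2

Constants here depend on $K_1$. By the singular value bound in B.1, all singular values of all $X_i$ lie in $[\sqrt d/2,\,2\sqrt{K_1d}]$ except with probability $2me^{-cd}$. This gives condition 1, and also

$$\frac{X_i^\top X_i}{4K_1d}\preceq P_i\preceq\frac{4X_i^\top X_i}d.$$

Let $k=\lceil\varepsilon m\rceil$, fix $S$ with $|S|=k$, and fix a unit vector $v$. Then $\sum_{i\in S}\|X_iv\|^2$ is a sum of $kn$ independent $\chi_1^2$ variables with weights in $[1,K_1]$. By Bernstein's inequality, it is within $kn/4$ of its mean except with probability $2e^{-ckn}$. A union bound over a $1/4$-net of the sphere and over $S$ gives

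$$\tfrac12knI\preceq\sum_{i\in S}X_i^\top X_i\preceq2K_1knI$$

for all such $S$, except with probability $2\cdot9^dm^ke^{-ckn}$. Condition 2 follows for $|S|=k$, and for larger sets by averaging.

Finally, except with probability $m^2e^{-cn}$, all $i$ and $l$ satisfy

$$\|y_i-X_i\alpha_l\|^2\le2n(K_1\|\alpha_l-\alpha_{z_i}\|^2+\sigma^2).$$

Hence $\|s_i(\alpha_l)\|^2\le64K_1\delta(K_1\|\alpha_l-\alpha_{z_i}\|^2+\sigma^2)$, which gives condition 3. For large $C$, the failure probabilities sum to at most $1/m$. ∎

## D Proof of Theorem 3

**(a)** With probability tending to one, every cluster makes up at least a fraction $\pi/2$ of each half. For fixed $\Delta$, condition (4) eventually holds, and $\log m=O(n)=o(d)$. Theorem 1 therefore gives models of accuracy $\Delta$ on both halves with probability tending to one. If $\Delta<b/4$, the two lists are matched correctly.

Condition on one half and its accurate models. Take $i\in G_l$ in the other half and $k\ne l$. Put

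$$e=\alpha_l-\hat\alpha_l,\qquad r=\|\hat\alpha_k-\hat\alpha_l\|,\qquad v=(\hat\alpha_k-\hat\alpha_l)/r.$$

The vector $W=X_i(e-\langle e,v\rangle v)+\sigma\tau_i$ is independent of $X_iv$. Its coordinates are independent centered Gaussians of variance at most $\sigma^2+\Delta^2$. The event $f_i(\hat\alpha_k)\le f_i(\hat\alpha_l)$ is

$$2\langle W,X_iv\rangle\ge(r-2\langle e,v\rangle)\|X_iv\|^2,$$

and $r-2\langle e,v\rangle\ge b-4\Delta$. Its probability is therefore at most

$$\mathbb E\exp\Big(-\frac{(b-4\Delta)^2\|X_iv\|^2}{8(\sigma^2+\Delta^2)}\Big)=\Big(1+\frac{(b-4\Delta)^2}{4(\sigma^2+\Delta^2)}\Big)^{-n/2}.$$

For small $\Delta$ this is at most $m^{-1-\epsilon/2}$. A union bound over $i$ and $k$ proves (a).

**(b)** Given the models, the devices are independent. The best probability of labeling all of them correctly is thus $(1-e^*)^m$, where $e^*$ is the Bayes error for one device. Consider the two closest clusters. Then

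$$e^*\ge\frac2L\,\mathbb E\,\Phi\Big(-\frac{b\sqrt V}{2\sigma}\Big),$$

where $V\sim\chi_n^2$ and $\Phi$ is the standard normal distribution function. For $t\ge0$, we have $\Phi(-t)\ge c_\epsilon e^{-(1+\epsilon)t^2/2}$. Using also $1+(1+\epsilon)x\le(1+x)^{1+\epsilon}$, we obtain

$$e^*\ge\frac{2c_\epsilon}L\Big(1+\frac{(1+\epsilon)b^2}{4\sigma^2}\Big)^{-n/2}\ge\frac{2c_\epsilon}L\,m^{-(1-\epsilon^2)}.$$

Hence $(1-e^*)^m\to0$. ∎

## E Proof of Theorem 4

Apply Lemma 1 with $\gamma\to0$ sufficiently slowly. Since $n/\log m\to\infty$, Gaussian concentration and independence also give, uniformly over $i\ne j$,

$$f_i(0)=1+o(1),\qquad\|P_i\alpha_1\|^2=(1+o(1))\delta,\qquad\|P_iP_j\alpha_1\|\le2\delta.$$

Thus $|\langle P_i\alpha_1,P_j\alpha_1\rangle|=O(\delta^{3/2})$. There is therefore a number $T_0=\sqrt2+o(1)$ such that $\|P_i\alpha_{z_i}-P_j\alpha_{z_j}\|\le\sqrt\delta\,T_0$ for all $i,j$. These events do not involve $g$.

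Let $\omega$ be a minimizer, and define $T$ by $\sqrt\delta\,T=m^{-2}\sum_{i,j}t_{ij}$. For $\beta\in[0,1]$, compare $\omega$ with the point $(\beta P_i\alpha_{z_i})_{i\in[m]}$. Jensen's inequality gives

$$\frac1m\sum_if_i(\omega_i)+\frac12g(\sqrt\delta\,T)\le(1-\beta)^2(1+o(1))+\frac12g(\beta\sqrt\delta\,T_0).$$

Taking $\beta=1$ shows that $T\le T_0$. Taking $\beta=T/T_0$ cancels the penalty terms. Cauchy–Schwarz then yields

$$\frac1{|G_2|}\sum_{i\in G_2}\sqrt{f_i(\omega_i)}\le\sqrt2-T+o(1).\tag{E.1}$$

Let $x_k$ be the mean of the models in $G_k$, and put $\bar x=(x_1+x_2)/2$. Let $\sqrt\delta\,T_k$ be the mean of $t_{ij}$ over $i\in G_2$ and $j\in G_k$. Then $4T\ge2T_1+T_2$, so $T_k\le4T/3$ for some $k$. Also $\|x_k-\bar x\|\le\sqrt\delta\,T_1/2=o(1)$.

For $i\in G_2$, Lemma 1(a) gives

$$\frac{\|X_i(\alpha_2-x_k)\|}{\sqrt n}\le\sqrt{f_i(\omega_i)}+(1+o(1))\frac{\|\omega_i-x_k\|}{\sqrt\delta}.$$

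Average this over $G_2$. By Lemma 1(c), the left side becomes at least $(1-o(1))\|\alpha_2-x_k\|$. The mean of $\|\omega_i-x_k\|$ is at most $\sqrt\delta\,T_k$. With (E.1), we obtain

$$\|\alpha_2-\bar x\|\le\sqrt2-T+\frac{4T}3+o(1)\le\frac{4\sqrt2}3+o(1).$$

Since $\|\alpha_1-\alpha_2\|=2$, it follows that $\|\alpha_1-\bar x\|\ge2-4\sqrt2/3-o(1)$, which eventually exceeds $0.11$. The same argument applies with the clusters exchanged.

Finally, the mean of $\|\omega_i-\bar x\|$ is at most $\sqrt\delta\,T=o(1)$. By Markov's inequality, all but $o(m)$ models lie within $0.01$ of $\bar x$. ∎
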